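\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,bm}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof That Adversarial Training Sharpens\\ the Weight Loss Landscape in Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yamada et al.\ showed that, in logistic regression with $L_2$ adversarial noise, a weight that is stationary for every data point lies in a sharper minimum when the noise is larger. Their proof computes the Hessian matrix at a general weight and then imposes stationarity. We give a proof that avoids this computation. Stationarity determines the entire loss function, and the resulting functions for different noise radii lie one above another and touch at the minimum. This proves the comparison, and extends it to weight perturbations of any size. The exact eigenvalues follow from the Pythagorean theorem. The argument also identifies the datasets that satisfy the hypothesis, which turns out to be very restrictive.
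\end{abstract}

\section{Introduction}
Adversarial training fits a model to worst-case perturbations of its inputs~\cite{goodfellow,madry}. Experiments indicate that it leads to sharp minima in weight space~\cite{prabhu,liu}, and that sharper minima come with larger robust generalization gaps~\cite{wu}.

Yamada et al.~\cite[Theorem~1]{yamada} established such sharpening for linear logistic regression with noise of $L_2$ radius $\varepsilon$. They assume that the loss of each data point is stationary at a weight $\bm w^*$, and find that the Hessian eigenvalues there are $0$ and $\varepsilon/(2\norm{\bm w^*})$. At a common weight norm, a larger radius therefore gives a sharper minimum. The derivations known to us differentiate the adversarial loss twice at a general weight and then use the hypothesis to discard much of the result. This suggests a question: \textit{Can the sharpening be seen without computing second derivatives?}

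It can, if the hypothesis is substituted into the loss itself. With $\bm u=\bm w^*/\norm{\bm w^*}$, the loss becomes an increasing function of $\varepsilon(\norm{\bm w}-\bm u\cdot\bm w)$. The factor multiplying $\varepsilon$ is nonnegative and vanishes at $\bm w^*$. A larger radius thus raises the landscape around the minimum and leaves the minimum value unchanged.

This paper makes three contributions:
\begin{itemize}
\item We prove the theorem of~\cite{yamada}, including its exact Hessian formula, from one identity. We compute only first derivatives and use no lemma of~\cite{yamada}.
\item The same proof compares the two landscapes at every weight, and not only to second order at the minimum.
\item We describe exactly when the hypothesis holds, and show that stationarity of the mean loss cannot replace it.
\end{itemize}

\section{Preliminary}
\subsection{Logistic Regression}
A dataset consists of points $\bm x^n\in\mathbb R^d$ with labels $y^n\in\{-1,1\}$, for $n=1,\dots,N$. The loss of a weight $\bm w\in\mathbb R^d$ on one point is
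\[
\ell(\bm x,y,\bm w)=\varphi(-y\,\bm w\cdot\bm x),\qquad \varphi(s)=\log(1+e^s).
\]
The function $\varphi$ is smooth, with $\varphi'>0$, $\varphi(0)=\log2$ and $\varphi'(0)=1/2$. We write $\norm{\cdot}$ for the $L_2$ norm.

\subsection{Adversarial Example}
An adversary adds to $\bm x^n$ the noise $\bm\eta$ with $\norm{\bm\eta}\le\varepsilon$ that maximizes the loss. By the Cauchy--Schwarz inequality, the maximum of $-y^n\bm w\cdot\bm\eta$ is $\varepsilon\norm{\bm w}$. For $\bm w\ne\bm0$ it is attained at $\bm\eta^n=-\varepsilon y^n\bm w/\norm{\bm w}$. Since $\varphi$ is increasing, we obtain the well-known closed form~\cite{goodfellow,charles}
\begin{equation}\label{eq:closed}
\ell^n_\varepsilon(\bm w):=\max_{\norm{\bm\eta}\le\varepsilon}\ell(\bm x^n+\bm\eta,y^n,\bm w)
=\varphi\bigl(\varepsilon\norm{\bm w}-y^n\bm x^n\cdot\bm w\bigr).
\end{equation}

\subsection{Adversarial Training}
Adversarial training minimizes $L=\frac1N\sum_n\ell^n_\varepsilon$, which is smooth away from $\bm w=\bm0$. A \emph{stationary model} of radius $\varepsilon\ge0$ is a dataset together with a weight $\bm w^*\ne\bm0$ such that
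\begin{equation}\label{eq:stationary}
\nabla\ell^n_\varepsilon(\bm w^*)=\bm0\qquad\text{for every }n.
\end{equation}
This is the hypothesis of~\cite{yamada}. The condition $\bm w^*\neq\bm0$ is implicit there: for $\varepsilon>0$, the loss is not differentiable at the origin.

\subsection{Visualizing Loss Landscape}\label{sec:visual}
For a linear model, filter normalization~\cite{li} plots $g(\alpha)=L(\bm w^*+\alpha\bm h)$, with $\bm h$ drawn uniformly from the sphere of radius $\norm{\bm w^*}$. Its purpose is to remove the effect of the weight scale. In the proof of~\cite{yamada}, normalization enters through the assumption that the models being compared have the same weight norm. We adopt that convention.

\section{Theoretical Analysis}
\subsection{Definition of Weight Loss Landscape Sharpness}
As in~\cite{yamada}, sharpness is measured by the eigenvalues of $\nabla^2L(\bm w^*)$. Model $a$ is \emph{at least as sharp} as model $b$ if, for each $k$, the $k$-th largest eigenvalue for $a$ is at least that for $b$. By the min--max characterization of eigenvalues, this holds whenever the Hessian of $a$ minus the Hessian of $b$ is positive semidefinite.

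Applying an orthogonal matrix $Q$ to the data and the weight of a model replaces $L(\bm w)$ by $L(Q^\top\bm w)$. This preserves Eq.~\eqref{eq:stationary} and the eigenvalues. Two models with the same weight norm can therefore be written in coordinates in which their weights coincide.

\subsection{Main Results}
The following statement contains Theorem~1 of~\cite{yamada} and the formula obtained in its proof. The inequality between the losses in part~(i) is an addition.

\begin{thm}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] Let $a$ and $b$ be stationary models with the same weight norm, radii $\varepsilon_a\ge\varepsilon_b$, and losses $L_a$ and $L_b$. Then $a$ is at least as sharp as $b$. Moreover, in coordinates in which both weights equal $\bm w^*$, we have $L_a\ge L_b$ on all of $\mathbb R^d$, with equality at $\bm w^*$.
\item[(ii)] A stationary model of radius $\varepsilon$ satisfies
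\begin{equation}\label{eq:hessian}
\nabla^2L(\bm w^*)=\frac{\varepsilon}{2\norm{\bm w^*}}\,P,
\end{equation}
where $P$ is the orthogonal projection onto the hyperplane perpendicular to $\bm w^*$. Thus one eigenvalue is $0$, and the other $d-1$ equal $\varepsilon/(2\norm{\bm w^*})$. At a fixed weight norm, the latter increase strictly with $\varepsilon$.
\end{enumerate}
\end{thm}

\noindent\textit{Proof.}
Put $\bm u=\bm w^*/\norm{\bm w^*}$. By Eq.~\eqref{eq:closed}, the gradient $\nabla\ell^n_\varepsilon(\bm w^*)$ is a positive multiple of $\varepsilon\bm u-y^n\bm x^n$. Stationarity is therefore equivalent to
\begin{equation}\label{eq:data}
y^n\bm x^n=\varepsilon\bm u\qquad\text{for every }n.
\end{equation}
Substituting this into Eq.~\eqref{eq:closed} gives, for every $\bm w$,
\begin{equation}\label{eq:landscape}
L(\bm w)=\varphi\bigl(\varepsilon D(\bm w)\bigr),\qquad D(\bm w):=\norm{\bm w}-\bm u\cdot\bm w .
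\end{equation}

(i) When the weights coincide, both models have the same function $D$. Since $D\ge0$ and $D(\bm w^*)=0$, the difference $L_a-L_b=\varphi(\varepsilon_aD)-\varphi(\varepsilon_bD)$ is nonnegative and vanishes at $\bm w^*$. It has a minimum there, so its Hessian at $\bm w^*$ is positive semidefinite.

(ii) Let $\bm w=\bm w^*+\bm h$ with $\bm h\to\bm0$. The Pythagorean theorem gives $\norm{\bm w}^2-(\bm u\cdot\bm w)^2=\norm{P\bm w}^2=\norm{P\bm h}^2$, so
\[
D(\bm w)=\frac{\norm{P\bm h}^2}{\norm{\bm w}+\bm u\cdot\bm w}
=\frac{\bm h^\top P\bm h}{2\norm{\bm w^*}}+o(\norm{\bm h}^2).
\]
Since $\varphi(s)=\log2+s/2+o(s)$, Eq.~\eqref{eq:landscape} becomes
\[
L(\bm w^*+\bm h)=\log2+\frac12\cdot\frac{\varepsilon}{2\norm{\bm w^*}}\,\bm h^\top P\bm h+o(\norm{\bm h}^2).
\]
Uniqueness of the Taylor expansion gives Eq.~\eqref{eq:hessian}.\hfill$\square$

\medskip
The proof is complete. The rest of this section interprets the result and describes its scope.

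\paragraph{Geometric Meaning}
By Eq.~\eqref{eq:data}, the signed inputs $y^n(\bm x^n+\bm\eta)$ available to the adversary fill the ball with center $\varepsilon\bm u$ and radius $\varepsilon$. All of these balls touch the decision boundary of $\bm w^*$ at the origin, from the same side, so they are nested. Against $\bm w^*$, every adversary chooses the origin and obtains the loss $\log2$. Against any other weight, the adversary with the larger ball does at least as well. This is part~(i).

\paragraph{Normalization and Finite Perturbations}
Eq.~\eqref{eq:data} involves only the direction of $\bm w^*$. Any two stationary models can thus be rescaled to exactly the same weight norm while remaining stationary. The direction $\bm h$ in Section~\ref{sec:visual} has an orthogonally invariant distribution, so part~(i) also orders the plotted landscapes: $g_a(0)=g_b(0)$ and $\mathbb E\,g_a(\alpha)\ge\mathbb E\,g_b(\alpha)$ for every $\alpha$.

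\paragraph{Point-dependent Radii}
In~\cite{yamada}, the Hessian is written in terms of the individual norms $\norm{\bm\eta^n}$, which all equal $\varepsilon$ in the setting above. If each point has its own radius $\norm{\bm\eta^n}$, we apply part~(ii) to each point and average. This gives their expression $\frac1{2N}\sum_n\frac{\norm{\bm\eta^n}}{\norm{\bm w^*}}P$.

\paragraph{Fixed Noise}
Suppose that $\bm\eta^n$ is held at its adversarial value for $\bm w^*$ when we differentiate. The gradient at $\bm w^*$ is then a positive multiple of $-y^n(\bm x^n+\bm\eta^n)=\varepsilon\bm u-y^n\bm x^n$. Hence the hypothesis is the same under this reading, and says that $\bm x^n+\bm\eta^n=\bm0$. The loss with this fixed noise is constant in $\bm w$. All of the curvature in Eq.~\eqref{eq:hessian} therefore comes from the adversary's response to a change of weight.

\paragraph{Scope of the Hypothesis}
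Stationary models exist for every radius: choose any labels and any unit vector $\bm u$, and put $\bm x^n=\varepsilon y^n\bm u$. By Eq.~\eqref{eq:data}, no other dataset qualifies. In particular, $\norm{\bm x^n}=\varepsilon$, so a given dataset satisfies the hypothesis for at most one radius. This is why Theorem~\ref{thm:main} allows the two models to have different datasets. The restriction comes from the hypothesis itself and applies equally to the original proof. Neither proof concerns gradients that tend to zero only as $\norm{\bm w}\to\infty$. Appendix~\ref{app:mean} shows that the comparison can fail when only the mean loss is minimized.

\section{Related Work}
\subsection{Weight Loss Landscape in Adversarial Training}
The eigenvalue comparison, Eq.~\eqref{eq:hessian} and the relation in Eq.~\eqref{eq:data} are due to Yamada et al.~\cite{yamada}. They find the worst noise through a monotonicity lemma for its angle, compute the Hessian entry by entry, insert Eq.~\eqref{eq:data}, and exhibit the eigenvectors. The closed form in Eq.~\eqref{eq:closed} is older. Goodfellow et al.~\cite{goodfellow} discuss the $L_\infty$ case, and Charles et al.~\cite{charles} state the $L_2$ case.

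Hayes et al.~\cite{hayes} also obtain Eq.~\eqref{eq:hessian}, and give the general Hessian in vector notation. Bounds on this Hessian appear earlier in~\cite{charles,lifang}. The shortest previous route that we know starts from its vector form,
\[
\nabla^2\ell^n_\varepsilon(\bm w)=\varphi''(m)\,(\varepsilon\hat{\bm w}-y^n\bm x^n)(\varepsilon\hat{\bm w}-y^n\bm x^n)^\top
+\varphi'(m)\,\frac{\varepsilon}{\norm{\bm w}}\bigl(I-\hat{\bm w}\hat{\bm w}^\top\bigr),
\]
where $\hat{\bm w}=\bm w/\norm{\bm w}$ and $m=\varepsilon\norm{\bm w}-y^n\bm x^n\cdot\bm w$. One then checks that stationarity removes the first term and forces $m=0$, and compares the resulting eigenvalues. That route needs the second-order chain rule and the Hessian of the norm, and it reaches the comparison only through the exact formula. Our proof needs neither calculation. Its comparison uses no formula for any Hessian and holds on the whole weight space.

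Liu et al.~\cite{liu} study how curvature and smoothness depend on the radius for fixed data. They also use the nesting of perturbation sets, which in their setting are concentric. In our setting the balls are internally tangent, which is what makes the losses agree at $\bm w^*$. Kanai et al.~\cite{kanai} explain how the dependence of the attack on the weight affects smoothness. Feng and Paudice~\cite{feng} track sharpness along training, with the adversarial examples held fixed in the Hessian.

\subsection{Weight Loss Landscape in Standard Training}
Keskar et al.~\cite{keskar} relate generalization to sharpness, which they describe both by Hessian eigenvalues and by the increase of the loss over a neighborhood. Part~(i) of Theorem~\ref{thm:main} passes from the second description to the first. The tool for this step, that ordered functions have ordered Hessians where they touch, is the classical second-order condition for a minimum. Dinh et al.~\cite{dinh} show that rescaling the weights can change sharpness without changing the predictor, which motivates the normalization of~\cite{li}.

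\section{Conclusion and Future Work}
When every data point is stationary, the adversarial logistic loss equals $\varphi(\varepsilon(\norm{\bm w}-\bm u\cdot\bm w))$. The sharpening theorem of Yamada et al., its exact eigenvalues, and its extension to finite perturbations all follow from this identity. The hypothesis confines the data to two antipodal points, so the theorem does not by itself account for observations on real datasets. A natural next step is to find weaker conditions under which the trained minima on one fixed dataset are ordered by sharpness.

\appendix
\section{Stationarity of the Mean Loss Is Not Enough}\label{app:mean}
This example is not used in the proof of Theorem~\ref{thm:main}. Take $d=1$ and three copies of the point $x=1$, with labels $1,1,-1$. For $w\ge0$,
\[
L(w)=\tfrac23\varphi\bigl((\varepsilon-1)w\bigr)+\tfrac13\varphi\bigl((\varepsilon+1)w\bigr).
\]
By Eq.~\eqref{eq:closed}, $L$ is convex on $\mathbb R$ and tends to infinity as $|w|\to\infty$. Its right derivative at $0$ is $(\varepsilon-1/3)/2$. For $0\le\varepsilon<1/3$, every minimizer is therefore positive, and normalizing it to unit norm gives $w=1$.

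Put $f(s)=s^2\varphi''(s)$. Since $\varphi''$ is even, the sharpness at the normalized weight is
\[
L''(1)=\tfrac23f(1-\varepsilon)+\tfrac13f(1+\varepsilon).
\]
Its derivative with respect to $\varepsilon$ at $0$ is $-f'(1)/3$. From $\varphi'''(s)=-\varphi''(s)\tanh(s/2)$, we get $f'(1)=\varphi''(1)\bigl(2-\tanh\frac12\bigr)>0$. The sharpness thus decreases strictly with the radius for small $\varepsilon$.

\end{document}
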